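\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Mon}{\operatorname{Mon}}

\begin{document}

\title{Deep ReLU network approximation on a manifold\\ by a maximum of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber showed that a $\beta$-H\"older function can be approximated on a $d^*$-dimensional manifold up to error $\eta$ by a ReLU network with $O(\eta^{-d^*/\beta}\log(1/\eta))$ non-zero parameters, all bounded by one. We give a short and self-contained proof of this theorem for the same range of architectures. On the manifold, the function is close to the maximum of $O(\eta^{-d^*/\beta})$ polynomials of fixed degree. The network therefore only has to compute a fixed list of monomials, form linear combinations and select the largest. No partition of unity or cut-off function is needed, and no chart is approximated.
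\end{abstract}

\section{Introduction}

Consider a regression problem whose inputs are recorded in $\R^d$ but lie on a compact manifold $\mM$ of dimension $d^*.$ The regression function then has to be approximated on $\mM$ only, and one expects the size of a good network to be governed by $d^*.$ The main theorem of Schmidt-Hieber \cite[Theorem 2]{SH2019} confirms this. For a $\beta$-H\"older function $f,$ error $\eta$ is attained with depth $L\asymp \log(1/\eta),$ width of order $\eta^{-d^*/\beta}$ and of the order of $L\eta^{-d^*/\beta}$ non-zero parameters, each in $[-1,1].$

Near a point $\ba,$ the Taylor polynomial $P_{\ba}$ approximates $f$ well. The work lies in making a network use the right polynomial at the right place. In this article, the polynomials are modified so that a maximum makes the choice. Let $A\subset \mM$ be a finite set such that each point of $\mM$ is within distance $h$ of $A,$ and let $q\geq \beta$ be an even integer. If $K$ bounds the H\"older norm of $f,$ two lines of computation give
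\begin{align}
	f(\bx) = \max_{\ba \in A}\Big( P_{\ba}(\bx) - Kh^{\beta-q}\sum_{i=1}^d (x_i-a_i)^q \Big) + O(h^\beta), \quad \bx \in \mM.
	\label{eq.idea}
\end{align}
Each expression in brackets is a polynomial of degree at most $q.$ Once the monomials have been computed, a point of $A$ thus costs one linear combination and one comparison. The manifold enters only through the bound $|A|=O(h^{-d^*}).$

The bookkeeping can be shortened as well. The theorem allows of the order of $\eta^{-d^*/\beta}$ parameters in \emph{each} layer, and this is enough to hold the entire computation of \eqref{eq.idea}. We can therefore repeat one and the same layer until the result appears. This replaces the usual rules for composing, parallelizing and synchronizing networks.

The earlier proofs that we know for general $\beta$ all localize explicitly. In \cite{SH2019}, networks approximate the charts, a specially constructed smooth partition of unity and the function in local coordinates. Each of these steps uses an extension of the approximation theorem on cubes in \cite{SH2020}. Charts and a partition of unity also underlie \cite{Chen}. The most direct route so far works in the ambient space, as Yarotsky \cite{Yarotsky} does on the cube, and keeps only the small cubes that meet $\mM.$ In this way, Nakada and Imaizumi \cite{NI} treat sets of low Minkowski dimension, with bounded depth and growing weights. They cut off each Taylor polynomial by a trapezoid-type network, sort the cubes into groups of separated cubes, sum within each group and maximize over the groups. For fully connected networks, which we do not study, \cite{KLR} combines shifted two-scale grids and \cite{NL} uses point fitting and median smoothing. With \eqref{eq.idea}, there is no cell to identify, no cut-off to apply and no overlap or cell boundary to control.

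Formulas like \eqref{eq.idea} go back to McShane's extension of Lipschitz functions \cite{McShane}, which is used to build ReLU networks in \cite{BJK}, for instance. For $q=2$ and $\beta\in\{1,2\},$ \eqref{eq.idea} is essentially the approximation by weakly max-affine functions in Bal\'azs \cite[Section 5.3]{Balazs}. For higher smoothness, Kratsios and Zimmermann \cite{KZ} construct Whitney extensions as a soft minimum of Taylor polynomials penalized by an even power of the distance, at a scale that varies with $\bx.$ In \eqref{eq.idea}, the extremum is hard and the scale is constant. Our contribution is the observation that this version removes the localization step from the network construction for every $\beta.$ The other tools are known, and we include their proofs. Squaring and multiplication by iterated tent maps are due to Yarotsky \cite{Yarotsky}, building on \cite{Telgarsky}. Monomials are shared among many polynomials in \cite{PV}, and maxima are computed by binary trees in \cite{Arora}. Arranging a circuit in layers by storing all its values is folklore.

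Section \ref{sec.ReLU} introduces the networks and the circuits by which we describe them. In Section \ref{sec.manifold}, we establish \eqref{eq.idea} and state the main theorem. Section \ref{sec.stat} recovers the risk bound of \cite{SH2019}. The remaining proofs are collected in Section \ref{sec.proofs}. The only outside result needed for the main theorem is Taylor's formula.

{\it Notation:} We write $|\bx|_\infty=\max_i|x_i|$ and $|\bx|_1=\sum_i |x_i|,$ and use the standard multi-index notation $|\balpha|,$ $\balpha!,$ $\bx^{\balpha},$ $\partial^{\balpha}.$ The supremum norm on $\mM$ is $\|\cdot\|_{L^\infty(\mM)}.$ Unless stated otherwise, constants, including those in $O(\cdot),$ depend only on $d,\beta,K$ and $\mM.$

\section{Feedforward networks and circuits}
\label{sec.ReLU}

We use the network class of \cite{SH2019}. Put $\sigma(t)=\max(t,0)$ and $\sigma_{\bv}(\by)=(\sigma(y_i-v_i))_i.$ The class $\mF(L,(d\sim p\sim 1),s)$ consists of the functions
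\begin{align*}
	\bx \mapsto W_L\sigma_{\bv_L}W_{L-1}\sigma_{\bv_{L-1}}\cdots W_1\sigma_{\bv_1}W_0\bx
\end{align*}
from $\R^d$ to $\R$ whose $L$ hidden layers have width $p,$ such that all entries of the weight matrices $W_\ell$ and shift vectors $\bv_\ell$ lie in $[-1,1]$ and at most $s$ of these entries are non-zero.

\begin{defi}
A circuit of size $S$ is a list of functions $g_1,\ldots,g_S:\R^d\to\R,$ called gates. The first $d+1$ gates are the inputs $x_1,\ldots,x_d,1.$ Every other gate has the form
\begin{align*}
	g_k=\lambda g_i+\mu g_j \quad \text{or} \quad g_k=|g_i|, \qquad i,j<k, \ \ i\neq j, \ \ \lambda,\mu\in[-1,1].
\end{align*}
Inputs have depth zero. The depth of any other gate is one plus the largest depth of its arguments. The circuit computes $g_S,$ and its depth is the largest depth of a gate.
\end{defi}

The depth is at most the size. With $\mu=0,$ a gate copies or shrinks a value. Copying a value and adding the copy doubles it, so that multiplication by $2^m$ takes $2m$ gates. Applying
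\begin{align}
	\max(u,v)=\frac{u+v}2+\Big|\frac{u-v}2\Big|
	\label{eq.max}
\end{align}
along a binary tree gives the maximum of $N$ values with $4(N-1)$ further gates and additional depth at most $3\lceil \log_2N\rceil.$

\begin{lem}
\label{lem.circuit}
A function computed by a circuit of size $S$ and depth $D$ belongs to $\mF(L,(d\sim p\sim 1),s)$ whenever $L>D,$ $p\geq 2S$ and $s\geq 8SL.$
\end{lem}

The only functions that we have to approximate by circuits are monomials.

\begin{lem}
\label{lem.monomial}
For every multi-index $\balpha$ and every integer $m\geq 1,$ a circuit of size $d+1+O(|\balpha|m)$ computes a function $\Mon_{\balpha}$ with
\begin{align*}
	|\Mon_{\balpha}(\by)-\by^{\balpha}|\leq 2\cdot 4^{-m} \quad \text{for all } \by\in[-1/2,1/2]^d.
\end{align*}
\end{lem}

\section{Approximation of a function on a manifold}
\label{sec.manifold}

We first record the one property of $f$ and the one property of $\mM$ that are needed.

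{\bf H\"older functions:} Let $\beta,K>0,$ and write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta.$ The H\"older ball $\mC_d^\beta(\R^d,K)$ consists of the functions $f:\R^d\to \R$ with
\begin{align*}
	\sum_{|\balpha|<\beta}\|\partial^{\balpha}f\|_{L^\infty(\R^d)}+\sum_{|\balpha|=\lfloor\beta\rfloor}\ \sup_{\bx\neq\by}\frac{|\partial^{\balpha}f(\bx)-\partial^{\balpha}f(\by)|}{|\bx-\by|_\infty^{\beta-\lfloor\beta\rfloor}}\leq K.
\end{align*}
Let $P_{\ba}(\bx)=\sum_{|\balpha|<\beta}\partial^{\balpha}f(\ba)(\bx-\ba)^{\balpha}/\balpha!.$ By Taylor's formula, there is a point $\bxi$ on the segment from $\ba$ to $\bx$ (with $\bxi=\bx$ if $\beta\leq 1$) such that
\begin{align}
	|f(\bx)-P_{\ba}(\bx)|
	=\Big|\sum_{|\balpha|=\lfloor\beta\rfloor}\big(\partial^{\balpha}f(\bxi)-\partial^{\balpha}f(\ba)\big)\frac{(\bx-\ba)^{\balpha}}{\balpha!}\Big|
	\leq K|\bx-\ba|_\infty^\beta.
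	\label{eq.Taylor}
\end{align}

{\bf Covering the manifold:} A compact $d^*$-dimensional manifold $\mM\subset\R^d$ has \emph{smooth local coordinates} in the sense of \cite[Definition 1]{SH2019} if it is covered by charts $\psi_j:V_j\to\R^{d^*},$ $j=1,\ldots,r,$ such that $\psi_j$ and $\psi_j^{-1}$ are H\"older of every order on $V_j$ and $\psi_j(V_j),$ respectively. We only use order one, which says that these maps are Lipschitz. A finite set $A\subset\mM$ is an \emph{$h$-net} if for every $\bx\in\mM$ there is an $\ba\in A$ with $|\bx-\ba|_\infty\leq h.$

\begin{lem}
\label{lem.net}
For every $0<h\leq 1,$ such a manifold has an $h$-net with $O(h^{-d^*})$ points.
\end{lem}

\begin{proof}
Let $\Lambda>0$ be a common Lipschitz constant of the maps $\psi_j^{-1}$ with respect to $|\cdot|_\infty,$ and tile $\R^{d^*}$ by cubes of side length $h/\Lambda.$ As a Lipschitz image of a bounded set, $\psi_j(V_j)$ is bounded and meets $O(h^{-d^*})$ cubes. Pick a point of $\psi_j(V_j)$ in each of them and apply $\psi_j^{-1}.$ The points obtained for $j=1,\ldots,r$ form an $h$-net.
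\end{proof}

{\bf Approximation by a maximum of polynomials:} Let $q$ be the smallest even integer with $q\geq\beta.$ For $h>0,$ define
\begin{align*}
	Q_{\ba}(\bx):=P_{\ba}(\bx)-Kh^{\beta-q}\sum_{i=1}^d(x_i-a_i)^q.
\end{align*}
Up to $O(h^\beta),$ this polynomial lies below $f$ everywhere and agrees with $f$ near $\ba.$

\begin{lem}
\label{lem.envelope}
If $f\in\mC_d^\beta(\R^d,K)$ and $A$ is an $h$-net of $\mM,$ then
\begin{align*}
	\Big\|f-\max_{\ba\in A}Q_{\ba}\Big\|_{L^\infty(\mM)}\leq (d+1)Kh^\beta.
\end{align*}
\end{lem}

\begin{proof}
Let $\bx\in\mM,$ $\ba\in A$ and $t=|\bx-\ba|_\infty.$ Since $q$ is even, $t^q\leq\sum_i(x_i-a_i)^q\leq dt^q.$ Considering the cases $t\leq h$ and $t>h$ shows that $t^\beta\leq h^\beta+h^{\beta-q}t^q.$ Hence, by \eqref{eq.Taylor},
\begin{align*}
	Q_{\ba}(\bx)&\leq f(\bx)+Kt^\beta-Kh^{\beta-q}t^q\leq f(\bx)+Kh^\beta &&\text{for every } \ba\in A,\\
	Q_{\ba}(\bx)&\geq f(\bx)-Kt^\beta-dKh^{\beta-q}t^q\geq f(\bx)-(d+1)Kh^\beta &&\text{if } t\leq h.
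\end{align*}
At least one $\ba\in A$ has $t\leq h.$
\end{proof}

{\bf The approximation theorem:} Realizing this maximum by a circuit proves Theorem 2 of \cite{SH2019}, which reads as follows. The last sentence is a small addition for use in Section \ref{sec.stat}.

\begin{thm}
\label{thm.main}
Let $\beta,K>0,$ and suppose that the compact $d^*$-dimensional manifold $\mM\subset\R^d$ has smooth local coordinates. There are constants $c,C,C'>0$ with the following property. If $0<\eta\leq 1/2$ and
\begin{align*}
	L\geq c\log(1/\eta), \qquad p\geq C\eta^{-d^*/\beta}, \qquad s\geq C'L\eta^{-d^*/\beta},
\end{align*}
then for every $f:\R^d\to[-1,1]$ in $\mC_d^\beta(\R^d,K),$ there is a network $\widetilde f\in\mF(L,(d\sim p\sim 1),s)$ with
\begin{align*}
	\|\widetilde f-f\|_{L^\infty(\mM)}\leq\eta.
\end{align*}
The network can be chosen with values in $[-1,1].$
\end{thm}

\begin{rem}
\label{rem.general}
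The proof applies to any bounded set with $h$-nets of size $O(h^{-d^*}),$ where $d^*>0$ need not be an integer. Of the smoothness of $f,$ it only uses that $|f(\bx)-P_{\ba}(\bx)|\leq K|\bx-\ba|_\infty^\beta$ for $\bx,\ba\in\mM,$ with some polynomials $P_{\ba}$ of degree less than $\beta$ and uniformly bounded coefficients. It therefore also covers the second type of H\"older ball in \cite{SH2019}, denoted there by $C_d^\beta(\mM,K),$ which is defined by this property.
\end{rem}

\section{Statistical risk bounds}
\label{sec.stat}

For completeness, we derive the risk bound \cite[Theorem 3]{SH2019}. This step is the same as in \cite{SH2019} and plays no role in the proof of Theorem \ref{thm.main}.

Let $\mM\subset[0,1]^d$ be as in Theorem \ref{thm.main}, with $d^*\geq 1,$ and let $f_0:\R^d\to[-1,1]$ lie in either type of H\"older ball. We observe $n\geq 2$ i.i.d.\ pairs $(\bX_i,Y_i)$ with $\bX_i\in\mM$ and $Y_i=f_0(\bX_i)+\varepsilon_i,$ where $\varepsilon_i$ is standard normal and independent of $\bX_i.$ Let $\mF$ be the set of networks in $\mF(L,(d\sim p\sim 1),s)$ that map $[0,1]^d$ to $[-1,1],$ and let $\widehat f_n$ minimize $\sum_i(Y_i-f(\bX_i))^2$ over $\mF.$ With $\bX$ an independent copy of $\bX_1,$ the risk is $R(\widehat f_n,f_0)=E[(\widehat f_n(\bX)-f_0(\bX))^2].$ We quote the oracle inequality from \cite[Lemmas 4 and 5]{SH2020} in the form \cite[(4.3)]{SH2019}: for a universal constant $C_0,$
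\begin{align}
	R(\widehat f_n,f_0)\leq C_0\Big[\inf_{f\in\mF}E\big[(f(\bX)-f_0(\bX))^2\big]+\frac{(s+1)\log(4n(L+1)(s+1)^L(d+1))+1}{n}\Big].
	\label{eq.oracle}
\end{align}
In this section, $\lesssim,$ $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n.$

\begin{thm}
If $L\geq c\log n$ with $c$ as in Theorem \ref{thm.main}, $p\gtrsim n^{d^*/(2\beta+d^*)}$ and $s\asymp Ln^{d^*/(2\beta+d^*)},$ then
\begin{align*}
	R(\widehat f_n,f_0)\lesssim n^{-\frac{2\beta}{2\beta+d^*}}L^2\log n.
\end{align*}
\end{thm}

\begin{proof}
Take $\eta=\kappa n^{-\beta/(2\beta+d^*)},$ with a constant $\kappa\geq 1$ so large that $p$ and $s$ satisfy the conditions of Theorem \ref{thm.main}. If $\eta>1/2$ or $L>n,$ the claim follows from $R(\widehat f_n,f_0)\leq 4.$ Otherwise, Theorem \ref{thm.main} applies because $\log(1/\eta)\leq\log n,$ and the infimum in \eqref{eq.oracle} is at most $\eta^2.$ Since $\log(s+1)\lesssim\log n,$ the second term is $\lesssim sL\log(n)/n.$
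\end{proof}

\section{Proofs}
\label{sec.proofs}

\begin{proof}[Proof of Lemma \ref{lem.circuit}]
For each gate $g_k,$ hidden layer $\ell$ contains the two units $\sigma(z_k^\ell)$ and $\sigma(-z_k^\ell).$ The other $p-2S$ units have all parameters equal to zero. In the first layer, set $z_k^1=g_k$ for the inputs and $z_k^1=0$ otherwise. This takes at most one non-zero parameter per unit, a weight or a shift equal to $\pm1.$ In the later layers, set
\begin{align*}
	z_k^{\ell+1}=z_k^\ell, \qquad z_k^{\ell+1}=\lambda z_i^\ell+\mu z_j^\ell \qquad\text{or}\qquad z_k^{\ell+1}=|z_i^\ell|,
\end{align*}
according to whether $g_k$ is an input, $\lambda g_i+\mu g_j$ or $|g_i|.$ We have $z=\sigma(z)-\sigma(-z),$ $|z|=\sigma(z)+\sigma(-z)$ and $i\neq j.$ Thus $\pm z_k^{\ell+1}$ is a linear combination of at most four distinct units of layer $\ell,$ with coefficients in $[-1,1].$

By induction on $\ell,$ $z_k^\ell=g_k$ for all gates of depth less than $\ell.$ Since $L>D,$ the output $\sigma(z_S^L)-\sigma(-z_S^L)$ equals $g_S.$ At most $2S+8S(L-1)+2\leq 8SL$ parameters are non-zero.
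\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.monomial}]
The map $T(t)=2|t|-1$ sends $[-1,1]$ to itself and satisfies $t^2=|t|-1/4+T(t)^2/4.$ Write $T^j$ for its $j$-th iterate. Applying this identity $m$ times gives
\begin{align*}
	t^2=\Sq(t)+4^{-m}\big(T^m(t)\big)^2, \qquad\text{where}\quad \Sq(t):=\sum_{j=0}^{m-1}4^{-j}\Big(|T^j(t)|-\frac14\Big).
\end{align*}
Hence $0\leq t^2-\Sq(t)\leq 4^{-m}$ on $[-1,1].$ Computing the iterates one after another, $\Sq$ takes $O(m)$ gates. So does
\begin{align*}
	\Mult(u,v):=\Sq\Big(\frac{u+v}2\Big)-\Sq\Big(\frac{u-v}2\Big),
\end{align*}
and $|\Mult(u,v)-uv|\leq 4^{-m}$ for $u,v\in[-1,1].$

Start with $\Mon_{\mathbf 0}=1$ and append one factor at a time by $\Mon_{\balpha+\be_i}(\by):=\Mult(\Mon_{\balpha}(\by),y_i),$ where $\be_i$ is the $i$-th unit vector. Since $|y_i|\leq 1/2$ and $1/2+4^{-m}\leq 1,$ all these values stay in $[-1,1].$ An error of at most $2\cdot4^{-m}$ before a step becomes at most $\frac12\cdot2\cdot4^{-m}+4^{-m}=2\cdot4^{-m}$ after it.
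\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $d^*\geq 1.$\footnote{If one admits $d^*=0,$ then $\mM$ is finite. Choose $\kappa$ such that $\kappa|\bx-\ba|_1\geq 2$ for all distinct $\bx,\ba\in\mM.$ Then $f(\bx)=\max_{\ba\in\mM}(f(\ba)-\kappa|\bx-\ba|_1)$ on $\mM.$ This expression and its truncation to $[-1,1]$ take $O(1)$ gates, and Lemma \ref{lem.circuit} applies.} Define $h\in(0,1)$ by $((d+1)K+1)h^\beta=\eta.$ By Lemma \ref{lem.net}, there is an $h$-net $A$ with $N=O(\eta^{-d^*/\beta})$ points. Fix $\rho\geq 1$ with $\mM\subset[-\rho/2,\rho/2]^d$ and expand
\begin{align*}
	Q_{\ba}(\bx)=\sum_{|\balpha|\leq q}c_{\ba,\balpha}\,(\bx/\rho)^{\balpha}, \quad \ba\in A.
\end{align*}
The derivatives in $P_{\ba}$ are bounded by $K,$ and $|\ba|_\infty\leq\rho.$ Hence $\sum_{\balpha}|c_{\ba,\balpha}|\leq Bh^{-q}$ for a constant $B\geq 2.$ Apply Lemma \ref{lem.monomial} with $m=\lceil\log_2(Bh^{-q})\rceil=O(\log(1/\eta))$ and set
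\begin{align}
	g(\bx):=2^m\max_{\ba\in A}\sum_{|\balpha|\leq q}\big(2^{-m}c_{\ba,\balpha}\big)\Mon_{\balpha}(\bx/\rho).
	\label{eq.network}
\end{align}
Let $\widetilde f:=(|g+1|-|g-1|)/2$ be the truncation of $g$ to $[-1,1].$

{\it Error:} A maximum changes by at most the largest change of its terms. On $\mM,$ we therefore have
\begin{align*}
	\Big|g-\max_{\ba\in A}Q_{\ba}\Big|\leq 2\cdot4^{-m}\max_{\ba\in A}\sum_{\balpha}|c_{\ba,\balpha}|\leq 2^{1-m}\leq h^q\leq h^\beta.
\end{align*}
Since $|f|\leq 1,$ Lemma \ref{lem.envelope} gives $|\widetilde f-f|\leq|g-f|\leq((d+1)K+1)h^\beta=\eta$ on $\mM.$

{\it Size:} There are $\binom{d+q}{q}=O(1)$ functions $\Mon_{\balpha}(\bx/\rho)$ in \eqref{eq.network}. They do not depend on $\ba$ and together take $O(m)$ gates. Each of the $N$ sums takes $O(1)$ further gates, because $|2^{-m}c_{\ba,\balpha}|\leq 1.$ By \eqref{eq.max}, the maximum takes $O(N)$ gates and adds $O(\log N)$ to the depth. The factor $2^m$ and the truncation take $O(m)$ gates. Thus $\widetilde f$ is computed by a circuit whose size $S$ and depth $D$ satisfy
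\begin{align*}
	S=O(m+N)\leq C_1\eta^{-d^*/\beta}, \qquad D+1=O(m+\log N)\leq c\log(1/\eta)
\end{align*}
for constants $C_1$ and $c.$ Lemma \ref{lem.circuit} yields the theorem with $C=2C_1$ and $C'=8C_1.$
\end{proof}

\end{document}
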